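# Counterfactual Risk Minimization with Repair: Optimal Learning from Logged Bandit Feedback in Arbitrary Output Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much logged bandit feedback is needed to learn stochastic linear rules. The results cover every policy family whose probabilities are quasi-concave in $d$ parameters, including conditional random fields, Plackett–Luce rankers and log-linear agents of unbounded horizon. No bound is placed on the number of outputs, the features or the parameters. Against policies whose importance weights are at most $M$ and have second moment at most $V$, with $2\le V\le M\le\infty$, the minimax regret from $n$ records is, up to universal constants,

$$\min\Big\{1,\ \sqrt{\tfrac{Vd}{n}\,\log\min\{M,\,2+\tfrac nd\}}\Big\}.$$

Counterfactual Risk Minimization has no guarantee of this kind. At every large sample size there is a two-parameter exponential model on which all of its minimizers are far worse than the logging policy. We show that one convex program repairs any policy so that it meets its own variance-regularized bound. Up to a logarithm, the rate survives adaptive logging, and independence of the output space extends to deep encoders.

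## 1. Introduction

A deployed ranker or text generator leaves a record of what it was asked, what it produced, and how well that one output did. Learning from such records requires no new experiments. It is hardest when outputs are structured, because almost none of the possible outputs ever appear in the log.

Swaminathan & Joachims (2015) addressed this with Counterfactual Risk Minimization (CRM), which minimizes a clipped importance-weighted risk plus a standard deviation penalty. Their algorithm POEM applies CRM to exponential models, with the aim of handling very large output spaces as easily as supervised methods do. Their generalization bound contains a covering number that they leave unevaluated. Standard estimates of its logarithm are $d\log(n|\mathcal Y|)$, or $d\log(nB)$ if the scores are bounded by $B$. The first grows linearly with the length of an output. The second is infinite for the unconstrained family that POEM searches. We ask whether this dependence belongs to the problem or to the method.

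It belongs to the method. When losses are nonpositive, a learner does not need to approximate a good policy. It only needs a policy that gives *at least as much* probability to the logged outputs. For exponential models these requirements are convex, so $d$ of them determine a solution to all the rest. We build the following results on this observation.

- Any parameter vector, however it was found, can be repaired by one convex program so that the CRM bound holds with capacity $d\log n$ (Theorem 1).
- A chaining argument that uses only one-sided approximations lowers the capacity to $d\log(eM^2/V)$ (Theorem 2). This yields the minimax rate up to constants, including its logarithm (Theorem 3).
- Without repair, POEM can fail even with $d=2$ and a uniform logging policy (Proposition 1).
- Adaptive logging and deep encoders need no assumption on the output space either (Theorems 4 and 5).

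Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 derives the learning principle and Section 5 the optimal algorithm. Section 6 contains the lower bounds and extensions, and Section 7 concludes.

## 2. Related Work

Guarantees for pessimistic learning from logs are of two kinds. The first uses uniform convergence. Besides CRM, this includes Jin et al. (2022), who treat deterministic classes of finite Natarajan dimension under fixed or adaptive logging. Their upper and lower bounds differ by logarithms of $n$ and $|\mathcal Y|$. The second kind uses a union bound or a prior (London & Sandler, 2019; Wang et al., 2024; Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). These works refine the dependence on the importance weights. They pay the logarithm of the class size or a KL divergence, and neither is bounded over all of $\mathbb R^d$.

The closest work is supervised. Daniely & Shalev-Shwartz (2014) showed that some empirical risk minimizers for deterministic linear rules need $\Omega(d\log|\mathcal Y|)$ examples, and that sample compression (Littlestone & Warmuth, 1986) avoids this cost. The fact that $d$ constraints determine the solution of a convex program also underlies scenario optimization (Calafiore & Campi, 2006; Campi & Garatti, 2011). One-sided compression appears in Ben-David et al. (2019), and one-sided covers built by compression appear in Cohen et al. (2025). Theorem 1 adapts these ideas to stochastic policies by storing a probability level with each retained record.

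Compression alone does not give the optimal rate, since its agnostic bounds lose a logarithm in general (Hanneke & Kontorovich, 2019). Theorem 2 removes that loss. It can also be read as a result on stochastic optimization, where dimension-based bounds usually assume convex Lipschitz losses on a bounded domain (Shalev-Shwartz et al., 2010; Carmon et al., 2024). Here each loss need only be bounded and quasi-convex, with closed sublevel sets.

## 3. Learning Setting: Quasi-Concave Policies and Logged Feedback

Inputs $x$ are drawn i.i.d. A policy $h$ specifies a density $h(y\mid x)$ with respect to a reference measure on $\mathcal Y$. The loss $\delta\in[-1,0]$ may be noisy, with a law that depends only on $(x,y)$. We write $r=-\delta$. The risk $R(h)$ is the expected loss when $y\sim h(\cdot\mid x)$. We allow a total mass below one, since placing the missing mass anywhere can only lower the risk.

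The log consists of $n\ge2$ records $z_i=(x_i,y_i,\delta_i,p_i)$. Here $y_i$ is drawn from the logging policy $h_0$, and $p_i=h_0(y_i\mid x_i)$. The learner knows nothing else about $h_0$. For a family $\{h_w:w\in\mathbb R^d\}$, the importance weight is $\omega_w(z)=h_w(y\mid x)/p$.

Let $\hat R^M(h_w)$ and $\mathrm{Var}_w$ be the sample mean and sample variance of $\delta_i\min\{M,\omega_w(z_i)\}$, and let $R^M(h_w)$ be the expectation. Because $\delta\le0$, we have $R\le R^M$ whatever the support of $h_0$.

**Definition.** The family is *quasi-concave* if $\{w:h_w(y\mid x)\ge\theta\}$ is closed and convex for all $x$, $y$ and $\theta>0$.

This holds whenever $\log h_w(y\mid x)$ is concave and upper semicontinuous in $w$. Examples include:

- **Exponential models** $h_w(y\mid x)\propto\exp(w\cdot\phi(x,y))$, the class used by POEM.
- **Products of any number of such models**, such as Plackett–Luce rankings and log-linear sequence models.
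- **Log-linear agents in an unknown environment.** Here $y$ is a trajectory, and the environment's transition kernels are absorbed into the reference measure.
- **Linear rules with log-concave noise**, such as Gaussian policies and, by Prékopa's theorem, probit policies.

Throughout, $P$ denotes expectation over a record, $C$ is a universal constant that may change between lines, and $0<\gamma<1$. We assume measurability where needed.

We use two standard inequalities. If $X_t\in[0,1]$ is an adapted sequence with conditional means $\mu_t$, then each of

$$\sum X_t\le2\sum\mu_t+\Lambda,\qquad \sum\mu_t\le2\sum X_t+2\Lambda\tag{1}$$

holds with probability at least $1-e^{-\Lambda}$. They follow from Markov's inequality and the conditional bounds $\mathbb Ee^{X_t}\le e^{2\mu_t}$ and $\mathbb Ee^{-X_t}\le e^{-\mu_t/2}$.

## 4. Learning Principle: Minimize, Then Repair

Call a closed convex subset of $\mathbb R^d$ a *demand*. The *decoding* of a list of demands is the point of smallest Euclidean norm in their intersection. It is $0$ if the list is empty or infeasible.

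**Lemma 1.** Every finite feasible list of demands has a sublist of length at most $d$ with the same decoding.

*Proof.* Let $w^\circ$ be the decoding. If $w^\circ=0$, take the empty sublist. Otherwise the demands and the open ball of radius $\|w^\circ\|$ about the origin have no common point. By Helly's theorem, some $d+1$ or fewer of these sets have no common point, and the ball must be one of them. The intersection of the others contains $w^\circ$ and misses the ball. Its unique point of smallest norm is therefore $w^\circ$. ∎

Fix $M>0$ and put

$$f_w(z)=r\min\{M,\omega_w(z)\}/M\in[0,1].\tag{2}$$

For $t>0$, the set $\{w:f_w(z)\ge t\}$ is either empty or equal to $\{w:h_w(y\mid x)\ge tMp/r\}$. In a quasi-concave family it is thus a demand. Define the *repair* of $w$ by

$$\mathrm{Rep}(w)=\operatorname*{argmin}_{w'}\ \|w'\|^2\quad\text{subject to}\quad f_{w'}(z_i)\ge\lfloor nf_w(z_i)\rfloor/n,\quad i=1,\dots,n.$$

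**Theorem 1.** Let the family be quasi-concave and let $Q=d\log n+\log(1/\gamma)$. With probability at least $1-\gamma$, for all $w\in\mathbb R^d$,

$$R(h_{\mathrm{Rep}(w)})\le\hat R^M(h_w)+C\sqrt{\mathrm{Var}_w\,Q/n}+CMQ/n.$$

*Proof.* The claim is trivial if $n<2d+2$, so assume otherwise. By Lemma 1, every repair is the decoding of at most $d$ demands $f(z_i)\ge t$ with $t\in\{1/n,\dots,1\}$. There are at most $(n^2+1)^d$ such lists of pairs $(i,t)$.

Fix one list, with decoding $w'$. The records outside the list are i.i.d. and independent of $w'$. The empirical Bernstein inequality (Maurer & Pontil, 2009, Theorem 4) concerns $m$ i.i.d. variables in $[0,1]$ with sample variance $s^2$. It states that, with probability at least $1-2e^{-\Lambda}$, their average exceeds their mean by at most $\sqrt{2s^2\Lambda/m}+7\Lambda/(3(m-1))$.

Deleting at most $d$ records lowers the average by at most $d/n$ and at most doubles the sample variance. A union bound therefore gives, for all lists,

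$$Pf_{w'}\ge\overline{f_{w'}}-C\,\mathrm{sd}(f_{w'})\sqrt{Q/n}-CQ/n,\tag{3}$$

where the bar and $\mathrm{sd}$ denote the mean and standard deviation over the full log.

Now let $w'=\mathrm{Rep}(w)$ and $e_i=f_{w'}(z_i)-\lfloor nf_w(z_i)\rfloor/n\in[0,1]$. Then

$$\overline{f_{w'}}\ge\overline{f_w}+\bar e-1/n,\qquad \mathrm{sd}(f_{w'})\le\mathrm{sd}(f_w)+\sqrt{2\bar e}+2/n.$$

Since $C\sqrt{2\bar eQ/n}\le\bar e+C^2Q/n$, the gain in the mean pays for the extra variance. Hence (3) holds with $f_w$ on its right side and a larger $C$. Multiply by $-M$ and use $R\le R^M$. ∎

**The principle.** The right side of Theorem 1 is the CRM objective. One may minimize it by any method, including local search, and then deploy the repair of the result. For an exponential model, the repair minimizes a norm subject to upper bounds on the per-example log losses. It is a convex program that uses the same inference routines as supervised training.

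The sign of the loss is essential here. With $\delta\le0$, raising the probability of a logged output never raises the estimated risk.

## 5. Learning Algorithm: Chained Repairs

To remove the factor $\log n$, we would like to chain repairs of increasing precision. Chaining needs consecutive approximations to be close, but a repair is constrained only from below and may be far from its target. However, a function that nearly dominates the target and is far from it must have a larger mean. The chain can stop as soon as that happens.

The algorithm applies to any functions $f_w(z)\in[0,1]$ for which the sets $\{w:f_w(z)\ge t\}$ are closed and convex. Set

$$\kappa=d+\lceil\log(1/\gamma)\rceil,\qquad N=\lfloor n/2\rfloor,\qquad n_j=12\kappa j2^j,\qquad \varepsilon_j=\kappa j/N.$$

Let $J$ be the largest $j\ge1$ with $n_j\le N$. If there is none, return $0$.

1. For $1\le j\le J$, let $\mathcal C_j$ contain $f_w$ for every decoding $w$ of at most $d$ demands $f(z_i)\ge t$, with $i\le n_j$ and $t\in\{2^{-j},2\cdot2^{-j},\dots,1\}$.
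2. A *chain* is a sequence $g_j\in\mathcal C_j$ for $j_0\le j\le j_1$. Put $g_{j_0-1}=0$ and $\Delta_j=g_j-g_{j-1}$. Let $P_N$ denote the average over the last $N$ records. The chain's *score* is
$$P_Ng_{j_1}-\sum_{j=j_0}^{j_1}b_j,\qquad b_j=8\sqrt{\varepsilon_jP_N\Delta_j^2}+64\varepsilon_j.$$
3. Return the parameter $\hat w$ of the last element of a chain with the highest score.

**Theorem 2.** With probability at least $1-\gamma$, for all $w$ and all $v\in(0,1]$ with $v\ge Pf_w^2$,

$$Pf_{\hat w}\ge Pf_w-C\sqrt{\frac{v\kappa\log(e/v)}n}-C\,\frac{\kappa\log(e/v)}n.$$

In particular, apply the algorithm to (2) for a quasi-concave family. For all $w$ and all $V\in(0,M^2]$ with $V\ge P[\delta^2\min\{M,\omega_w\}^2]$,

$$R(h_{\hat w})\le R^M(h_w)+C\sqrt{\frac{V\kappa\log(eM^2/V)}n}+C\,\frac{M\kappa\log(eM^2/V)}n.\tag{4}$$

*Proof.* If $J$ does not exist, the claim is trivial. The right side is deterministic, so it suffices to treat one pair $(w,v)$ that comes within $1/n$ of its supremum. Write $f=f_w$. The definition of $J$ gives

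$$\varepsilon_j\le2^{-j}\quad(j\le J),\qquad 2^{-J}\le48\varepsilon_J.\tag{5}$$

*Step 1: one-sided approximations.* At level $j$ there are at most $(en_j2^j/\kappa)^\kappa\le e^{6\kappa j}$ sets of at most $d$ pairs $(i,t)$. Round the values $f(z_i)$, $i\le n_j$, down to multiples of $2^{-j}$. By Lemma 1, some $g_j\in\mathcal C_j$ satisfies $g_j\ge f-2^{-j}$ on all of these records.

Fix a set of pairs, and suppose its decoding violates this inequality with probability above $2^{-j}$. It then passes the remaining records with probability at most $\exp(-2^{-j}(n_j-d))\le e^{-11\kappa j}$. Since $\sum_je^{-5\kappa j}\le\gamma/2$, with probability at least $1-\gamma/2$,

$$P(f-g_j)_+\le2\cdot2^{-j}\quad\text{for all }j\le J.\tag{6}$$

*Step 2: scores are lower confidence bounds.* Condition on the first $N$ records. There are at most $2e^{12\kappa j}$ possible increments at level $j$. Apply Bernstein's inequality to each increment and (1) to its square, with $\Lambda=16\kappa j$. With probability at least $1-\gamma/2$, all increments satisfy

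$$|P_N\Delta_j-P\Delta_j|\le b_j\le C\Big(\sqrt{\varepsilon_jP\Delta_j^2}+\varepsilon_j\Big).$$

Every score is then at most the true mean of the chain's last element. For any chain, it follows that

$$Pf_{\hat w}\ge Pg_{j_1}-C\sum_{j=j_0}^{j_1}\Big(\sqrt{\varepsilon_jP\Delta_j^2}+\varepsilon_j\Big).\tag{7}$$

*Step 3: a good chain.* Use the functions $g_j$ from Step 1. Start at $j_0=\min\{J,\lceil\log_2(2/v)\rceil\}$, so that $v\le4\cdot2^{-j_0}$. Let $e_j=P|g_j-f|$. Let $j_1$ be the first $j\ge j_0$ with $e_j>8\cdot2^{-j}$, or $J$ if there is none. For $j_0\le j\le j_1$,

$$P\Delta_j^2\le2P(g_j-f)^2+2P(g_{j-1}-f)^2\le2e_j+32\cdot2^{-j}.$$

At $j=j_0$ this uses $g_{j_0-1}=0$ and the bound on $v$. By (6),

$$Pg_{j_1}-Pf=e_{j_1}-2P(f-g_{j_1})_+\ge e_{j_1}-4\cdot2^{-j_1}\ge e_{j_1}/2-4\cdot2^{-J}.$$

The last inequality holds in both cases of the definition of $j_1$.

Substitute these bounds into (7). Every $e_j$ with $j<j_1$ is at most $8\cdot2^{-j}$. The one remaining term is absorbed by the gain, because $C\sqrt{\varepsilon_{j_1}e_{j_1}}\le e_{j_1}/2+C^2\varepsilon_{j_1}$. Using (5),

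$$Pf-Pf_{\hat w}\le C\sum_{j=j_0}^J\sqrt{2^{-j}\varepsilon_j}\le C\sqrt{2^{-j_0}\varepsilon_{j_0}}.$$

We have $j_0\le C\log(e/v)$. Moreover, either $2^{-j_0}\le v$, or $j_0=J$ and $2^{-j_0}\le48\varepsilon_{j_0}$. These two cases give the two terms of the bound. Inequality (4) follows by taking $v=V/M^2$. ∎

By dominated convergence, (4) also holds against pointwise limits of the family, such as deterministic linear rules. Taking $v=1$ shows that the expectation of any such quasi-concave $f_w$ can be maximized to accuracy $\epsilon$ from $O((d+\log(1/\gamma))/\epsilon^2)$ samples.

## 6. Optimality and Extensions

### 6.1 Can any learner do better?

Call $h_w$ *$(V,M)$-covered* if it is absolutely continuous with respect to $h_0$, with $\omega_w\le M$ and $P\omega_w^2\le V$. Say that a learner achieves regret $\epsilon$ if, for every input distribution, logging policy, loss and covered $h_w$, it has $R(\hat h)\le R(h_w)+\epsilon$ with probability at least $0.95$. Let $\mathcal E(n,d,V,M)$ be the infimum of achievable regrets, in the worst case over quasi-concave families of dimension $d$.

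**Theorem 3.** For $d\ge2$, finite $V\ge2$ and $V\le M\le\infty$, up to universal constants,

$$\mathcal E(n,d,V,M)\asymp\min\big\{1,\sqrt{Vd\ell/n}\big\},\qquad \ell=\log\min\{M,\,2+n/d\}.$$

The lower bound holds for an exponential model with a known uniform logging policy, and for learners that may output any policy.

*Proof.* Put $M'=\min\{M,\sqrt{nV/(d\ell)}\}$.

*Upper bound.* Assume $Vd\ell\le n$, since the regret never exceeds one. Then $V\le M'\le\min\{M,n/(d\ell)\}$, so $\log(eM'^2/V)\le C\ell$. Apply (4) with clipping level $M'$ and $\gamma=0.05$. Both error terms are at most $C\sqrt{Vd\ell/n}$. The clipping bias is zero if $M'=M$, and is otherwise at most $V/M'=\sqrt{Vd\ell/n}$.

*Lower bound.* Let $K=\lfloor\max\{V,M'\}\rfloor$, $\rho=(V-1)/K<1$ and $d'=\lfloor d/2\rfloor$. Then $2\le K\le M$. Also $\log K\ge\ell/C$, because either $K=\lfloor M\rfloor$ or $K\ge\lfloor\max\{2,\sqrt{n/(d\ell)}\}\rfloor$.

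There are $K$ outputs, logged uniformly. There are $d'$ inputs of probability $\rho/d'$ each, and one further input with zero features and zero loss. At input $j$, the feature of output $y$ is the unit vector of angle $2\pi y/K$ in the $j$th coordinate plane. Every policy in this model has weights at most $K$ and second moment at most $\rho K+1=V$.

At each of the $d'$ inputs, draw one good output uniformly and independently. Its reward $r$ is Bernoulli with mean $1/2+\eta$, and the other outputs have mean $1/2$. Each input-output pair is logged $N_0=n\rho/(d'K)$ times on average. Take $\eta^2=\min\{1/4,\log K/(25N_0)\}$.

Fix an input, and fix the good outputs at the other inputs. Let $s$ be the expected probability that the learner gives to the good output. If that output's mean were reset to $1/2$, this expectation would be some $s_0\le1/K$. Writing $\mathrm{kl}$ for the binary KL divergence, data processing gives

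$$\mathrm{kl}(s,s_0)\le N_0\,\mathrm{kl}(\tfrac12+\eta,\tfrac12)\le4N_0\eta^2<\tfrac16\log K.$$

Since $\mathrm{kl}(3/4,1/K)\ge\frac16\log K$ for all $K\ge2$, we get $s<3/4$.

A vector $w$ of large norm gives every good output probability at least $7/8$. The regret against it is at most $\rho\eta$ and has mean at least $\rho\eta/8$. It therefore exceeds $\rho\eta/16$ with probability at least $1/16>0.05$, and this remains true for some fixed choice of good outputs. Finally,

$$\rho\eta=\min\Big\{\frac\rho2,\ \frac15\sqrt{\frac{(V-1)d'\log K}n}\Big\},\qquad \rho\ge\frac12\min\Big\{1,\sqrt{\frac{Vd\ell}n}\Big\}.\qquad∎$$

The largest usable importance weight thus takes the place of the number of outputs. Under a second-moment condition alone, a factor $\sqrt{\log(n/d)}$ is unavoidable.

### 6.2 Is the repair needed?

The next example has no bad ties to exploit: every minimizer fails. It combines a planar embedding in the style of Daniely & Shalev-Shwartz (2014) with a perturbation that makes the minimizer depend on the sample, as in Shalev-Shwartz et al. (2010).

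**Proposition 1.** For every $n\ge60$ there is a problem with finite input and output spaces, a uniform logging policy and an exponential model with $d=2$, for which the following holds with probability at least $0.9$. For all $M\ge3$ and $0\le\lambda\le\sqrt n/2$, every minimizer $\hat w$ of the POEM objective $\hat R^M(h_w)+\lambda\sqrt{\mathrm{Var}_w/n}$ satisfies $R(h_{\hat w})\ge R(h_0)+1/3$.

*Proof. Construction.* Let $x$ be uniform on $\{1,\dots,10n\}$. Choose numbers $\theta_x\in[0,1]$ that are linearly independent over $\mathbb Q$, and let $a_x=(1,\theta_x)$. For a nonempty multiset $S$ of at most $n$ inputs, let $v_S$ be the unit vector along $\sum_{x\in S}a_x$. By independence, $v_S$ determines which inputs occur in $S$.

Let $A_x$ be the convex hull of $0$ and all $v_S$ with $x\in S$. Unit vectors are extreme points of the disc. Hence there is $c\in(0,1)$ with $\mathrm{dist}(v_S,A_x)\ge3c$ whenever $x\notin S$.

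For $\zeta\in(0,c)$, choose a polygon $\{w:b_{x,e}\cdot w\le1,\ e=1,\dots,E\}$ that contains $A_x$ in its interior and lies within distance $\zeta$ of it. Repeat edges so that $E$ does not depend on $x$. The outputs are of three kinds:

- $T$ outputs with feature $0$ and loss $-1$;
- $T$ outputs with feature $-\eta a_x$ and loss $0$;
- $E$ outputs with features $(\log T)\,b_{x,e}$ and loss $0$.

We will take $\zeta$ and $\eta$ small, and then $T$ large. The total probability of the first kind is

$$\pi_w(x)=\Big(1+e^{-\eta a_x\cdot w}+\sum_eT^{\,b_{x,e}\cdot w-1}\Big)^{-1}\le\sigma(\eta a_x\cdot w),$$

where $\sigma$ is the logistic function. As $T\to\infty$, equality holds in the limit for $w\in A_x$. Also $\pi_w(x)\to0$ uniformly over $w$ at distance at least $2\zeta$ from $A_x$, and $R(h_0)\to-1/2$.

*The objective.* For large $T$, with probability at least $0.9$, the fraction $\alpha$ of records with $r_i=1$ lies in $[1/3,2/3]$. Let $S$ be the multiset of their inputs. Their weights are $\pi_w(x_i)|\mathcal Y|/T\le3$, so they are not clipped. POEM therefore maximizes

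$$O(u)=\bar u-\lambda\,\mathrm{sd}(u)/\sqrt n,\qquad u_i=r_i\pi_w(x_i).$$

The function $O$ is concave and positively homogeneous. Hence $O(u)\le g\cdot u$, where $g$ is its gradient at $(r_i/2)_i$. On records with $r_i=1$, the coordinates of $g$ share the value

$$\frac1n-\frac\lambda{\sqrt n}\sqrt{\frac{1-\alpha}{\alpha n(n-1)}}\ge\frac1{4n}.$$

*The minimizer.* Let $C_n$ denote constants that depend only on $n$. At $w=v_S$ and for large $T$, the vector $u$ is within $C_n\eta$ of $(r_i/2)_i$. Taylor's theorem gives $O(u)\ge g\cdot u-C_n\eta^2$ there. Every minimizer $\hat w$ must therefore satisfy

$$\sum_{x\in S}\pi_{\hat w}(x)\ge\sum_{x\in S}\sigma(\eta a_x\cdot v_S)-C_n\eta^2.$$

This forces $\|\hat w\|\le1+2\zeta$, since otherwise the left side is close to zero. Bound the left side by $\sum_{x\in S}\sigma(\eta a_x\cdot\hat w)$ and expand $\sigma$ at zero. This gives $v_S\cdot\hat w\ge1-C_n\eta$.

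For small $\zeta$ and $\eta$ it follows that $\|\hat w-v_S\|\le c$. So $\hat w$ is at distance at least $2\zeta$ from $A_x$ for every $x\notin S$. These inputs have probability at least $0.9$, and hence $R(h_{\hat w})\ge-0.1-o(1)$ as $T\to\infty$. ∎

### 6.3 What if the logging policy adapts?

Swaminathan & Joachims (2015) list adaptive logging as a direction for future work. Let record $t$ be logged by a policy $h_{0,t}$ that depends arbitrarily on the earlier records. For a fixed $w$, put

$$u_t(w)=r_t\,\omega_w(z_t),\qquad V_t=\mathbb E[u_t(w)^2\mid\text{past}],\qquad \bar V=\frac1n\sum_{t=1}^nV_t.$$

Set $V_t=\infty$ if $h_w$ is not absolutely continuous with respect to $h_{0,t}$.

The argument of Theorem 1 no longer applies, because a retained record can carry information about the others. We instead complete a thinned log to an i.i.d. sample. This is related to the coupling of Haghtalab et al. (2021), but needs no bound on the density ratio.

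**Theorem 4.** For every quasi-concave family there is a learner, whose only parameter is $\gamma$, with the following property. For each $w$, with probability at least $1-\gamma$,

$$R(\hat h)\le R(h_w)+C\sqrt{\bar VQ/n}+CQ/n,\qquad Q=d\log n+\log(1/\gamma).$$

*Proof.* The claim is trivial if $n<8d$, so assume otherwise. Let $N=\lfloor n/2\rfloor$ and $\mathbb G=\{(1-1/n)^j:j\in\mathbb Z\}$. Let $\mathcal C$ be the set of decodings of at most $d$ demands $h(y_t\mid x_t)\ge\theta$, with $t\le N$ and $\theta\in\mathbb G\cap[p_t/(2n),np_t]$. Then $\log|\mathcal C|\le Cd\log n$.

Let $\tau$ range over the powers of two in $[1,2n]$. Take $\Lambda=C_0Q$, with $C_0$ large enough that the union bounds below have total probability at most $\gamma$. The learner returns a $c\in\mathcal C$ that, jointly with $\tau$, maximizes

$$\Psi(c,\tau)=\frac1{n-N}\Big(\sum_{t>N}\frac{u_t(c)}{1+u_t(c)/\tau}-\Lambda\tau\Big).$$

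This is a smoothed estimator of the kind used by Metelli et al. (2021) and Sakhi et al. (2024).

Define a measure on pairs $(x,y)$, and a failure set for each $c$, by

$$\mathfrak m(A)=\mathbb E_{x,\,y\sim h_w}[r\,1_A],\qquad B(c)=\{h_c<(1-1/n)h_w\}.$$

The total mass of $\mathfrak m$ is $-R(h_w)\le1$.

*Step 1: some candidate has a small failure set.* Fix $\tau$ and write $u_t=u_t(w)$. For the analysis only, mark record $t\le N$ with probability $\min\{1,u_t/\tau\}$ if $1/n\le\omega_w(z_t)\le n$, and never otherwise.

Given the past, the sub-probability law of a marked pair is at most $\mathfrak m/\tau$. The mass $\beta_t$ of the difference satisfies

$$\beta_t\le\frac1\tau\Big(\frac{V_t}\tau+\sqrt{\frac{V_t}n}+\frac1n\Big)\le\frac{2V_t}{\tau^2}+\frac2n.$$

The three terms come from $u_t>\tau$, from $\omega_w>n$ and from $\omega_w<1/n$. The second uses the Cauchy–Schwarz inequality and $\Pr(\omega_w>n\mid\text{past})\le1/n$.

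Let $Z_t=(x_t,y_t)$ if the record is marked. Otherwise let $Z_t$ be either blank or a *ghost* pair drawn from the normalized difference, with ghosts having overall conditional probability $\beta_t$. This is possible because $\mathfrak m/\tau$ has mass at most one. Given the past, the non-blank part of the law of $Z_t$ is exactly $\mathfrak m/\tau$. Hence $Z_1,\dots,Z_N$ are i.i.d.

Attach to each non-blank $Z_t$ the demand obtained by rounding $h_w(y\mid x)$ down to $\mathbb G$. This demand is a function of $Z_t$ alone, and $w$ meets it. By Lemma 1, some $c\in\mathcal C$, decoded from at most $d$ marked demands, meets all marked demands. So only ghosts can fall in $B(c)$.

By (1), there are at most $2\sum\beta_t+\Lambda$ ghosts. Apply the second inequality of (1) to each of the at most $(N+1)^d$ lists of indices, using the $Z_t$ outside the list. We obtain

$$(N-d)\,\mathfrak m(B(c))/\tau\le4\sum\beta_t+4\Lambda.$$

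Thus, for every $\tau$, some $c\in\mathcal C$ has

$$\mathfrak m(B(c))\le C(\bar V/\tau+\tau Q/n).\tag{8}$$

*Step 2: selection.* Condition on the first $N$ records. For $s\ge0$,

$$e^{s/(1+s)}\le1+s,\qquad e^{-s/(1+s)}\le1-s+2s^2.$$

Each inequality yields an exponential supermartingale. Use the first with $s=u_t(c)/\tau$, whose conditional mean is at most $-R(h_c)/\tau$. Markov's inequality and a union bound give $\Psi(c,\tau)\le-R(h_c)$ for all $c$ and $\tau$.

Use the second with $s=\tilde u_t/\tau$, where

$$\tilde u_t=(1-1/n)\,u_t(w)\,1\{(x_t,y_t)\notin B(c)\}\le u_t(c).$$

When $V_t<\infty$, the conditional mean of $\tilde u_t$ is at least $-R(h_w)-\mathfrak m(B(c))-1/n$, and its conditional second moment is at most $V_t$. Since $s/(1+s)$ is increasing, for all $c$ and $\tau$,

$$\Psi(c,\tau)\ge-R(h_w)-\mathfrak m(B(c))-1/n-4\bar V/\tau-4\Lambda\tau/n.$$

Together with (8), this bounds the regret by $C(\bar V/\tau+\tau Q/n)$ for every $\tau$. Choose $\tau$ within a factor of two of $\max\{1,\sqrt{n\bar V/Q}\}$. If that value exceeds $n$, the claim is trivial. ∎

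By Theorem 3 with $M=\infty$, the resulting rate is optimal when $n\ge d^2$, even for stationary logging.

### 6.4 Do the guarantees extend to deep models?

Let $\mathcal F$ be any class of encoders $F:\mathcal X\to\mathbb R^k$. Let $h_F(y\mid x)=g_{F(x)}(y\mid x)$, where the *head* $\{g_v:v\in\mathbb R^k\}$ is quasi-concave. Let $D\ge1$ bound the VC dimension of the functions $(x,H)\mapsto1\{F(x)\in H\}$, where $H$ ranges over the closed halfspaces and $\mathbb R^k$ itself. This dimension is finite for every fixed ReLU architecture, and it does not involve the head.

**Theorem 5.** Theorems 1 and 4 hold for $\{h_F:F\in\mathcal F\}$ with a different decoding and with $d$ replaced by $Ck^2D\log(2k)\log n$. The decoded encoder need not belong to $\mathcal F$.

The proof uses the bagging approach of Montasser (2026) from adversarially robust learning, with a centerpoint in place of the majority vote.

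*Proof.* Both theorems use only one property of decoding: any $n$ or fewer demands met by a single policy are also met by the decoding of a short list of them. Here demand $i$ reads $F(x_i)\in U_i$, for a closed convex set $U_i\subseteq\mathbb R^k$.

Fix a rule $A$ that maps a feasible tuple of demands to an encoder in $\mathcal F$ that meets them. Put $\epsilon=1/(16(k+1))$. By the $\epsilon$-net theorem (Blumer et al., 1989), there is $m\le CkD\log(2k)$ such that, in a class of VC dimension $D$, any hypothesis consistent with $m$ i.i.d. realizable examples has expected error at most $\epsilon$.

A *pool* $T$ is a list of $2m-1$ demands. Let $\nu_T$ be the law of $A$ applied to $m$ independent uniform draws from $T$. Define

$$L(T,i)=\max_{H\supseteq U_i}\nu_T\{F:F(x_i)\notin H\}.$$

We claim that $\mathbb EL(T,i)\le2\epsilon$ whenever the entries of $T$ and $i$ are drawn i.i.d. from one distribution on a feasible set of demands.

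To see this, fix $2m$ demands, and let $H_i$ attain $L$ for the pool that omits $i$. Draw $m$ of the $2m$ indices uniformly and apply $A$. The result is consistent with the drawn examples $(x_i,H_i)$, so it violates at most an $\epsilon$ fraction of the $2m$ examples in expectation. Index $i$ is missed with probability at least $1/2$. Given that event, the result has the law associated with the pool that omits $i$. So the average leave-one-out value of $L$ is at most $2\epsilon$, and exchangeability proves the claim.

By the minimax theorem, some distribution on pools has $\mathbb EL(T,i)\le2\epsilon$ for every $i$. Draw $b=\lceil2(k+1)\log(2n)\rceil$ pools from it. By (1), with positive probability their average $L$ is below $1/(k+1)$ for every $i$. Fix such pools. They form the short list.

To decode, let $\nu$ be the average of the laws $\nu_T$. At each $x$, output a centerpoint of the law of $F(x)$ under $\nu$, chosen by a fixed rule. By Rado's theorem, there is a point such that every closed halfspace containing it has mass at least $1/(k+1)$.

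Suppose the centerpoint at $x_i$ lay outside $U_i$. Strict separation would give $H\supseteq U_i$ with $\nu\{F(x_i)\notin H\}\ge1/(k+1)$, a contradiction. So every demand is met. ∎

## 7. Conclusion

For quasi-concave policies, the sample complexity of counterfactual learning is set by the number of parameters and the importance weights of the comparator. The number of outputs, the horizon and the scale of the parameters play no role. Attaining the optimal rate requires one-sided approximation in place of uniform convergence. In practical terms, this means following CRM with a convex repair step.

The results are statistical, and we report no experiments. Theorem 1 concerns the exact solution of the repair program, and the learners of Theorems 2 and 4 enumerate a number of candidates that is exponential in $d$. We do not know whether the factor $k^2$ in Theorem 5 is necessary.
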